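# A Short Proof of the Excess Risk Bound for Random Feature Representation Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the excess risk bound of Zozoulenko, Cass and Gonon for random feature representation boosting (RFRBoost). The proof consists of Hoeffding's inequality on a finite net, followed by one telescoping sum. It uses no Rademacher complexities and no earlier boosting theorem. It covers the exact-greedy and gradient-greedy strategies together, and it reaches the endpoint exponent that the original statement excludes. We also make three tacit hypotheses of that statement explicit. One is used in the original proof, and the bound is false without either of the other two.

## 1. Introduction

RFRBoost (Zozoulenko et al., 2025) grows a residual network one block at a time,
$$\Phi_t=\Phi_{t-1}+\eta_tA_t\tanh(B_t\Phi_{t-1}),$$
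and refits a linear predictor after each block. Its main guarantee, Theorem 3.4 of that paper, bounds the excess risk at depth $T$ by three terms: the accumulated slack in a weak learning condition, an optimization error $T^{-a}$, and a sampling error.

The only proof we know of is the original one. It starts from the general risk bound of Suggala et al. (2020), which contains both the convergence analysis and the reduction to Rademacher complexities. It then estimates two such complexities, using a composition lemma of Allen-Zhu et al. (2019) for each.

Two observations make this machinery unnecessary. First, the bound already contains a power of $1/T$ and a factor $\sqrt{\log T}$. It is therefore enough to resolve the parameters of a layer to accuracy $T^{-2}$, however large the sample is, and a union bound over polynomially many points controls the sampling error. Second, the excess risk telescopes once it is weighted by a power of the accumulated step length.

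### 1.1. Contributions

- **A Direct Proof:** Appendix A proves the bound from the definitions, with one lemma. Its only probabilistic tool is Hoeffding's inequality.
- **The Endpoint Rate:** The argument allows $a=\beta(1-s)$, where the original requires $a<\beta(1-s)$. The other two terms are unchanged.
- **Explicit Hypotheses:** The loss is convex, the initial representation is bounded, and the weak learners do not shrink to zero. Section 3.2 accounts for each of these.

### 1.2. Related literature

**Greedy Convex Optimization:** The deterministic part of our proof is closest to Temlyakov (2012). The exponents $\frac{\beta+1}{\beta+2}$ and $\beta(1-s)$ appear in his Theorem 4.1, which is proved through an auxiliary lemma on sequences. Our gradient lower bound is the analogue of his Lemma 3.1, and he too treats both greedy rules at once. We take the weight $S_t^\beta$ from the proof of his Theorem 5.2, which concerns adaptive step sizes. A weight of this kind with exponent one appears in Zhang & Yu (2005).

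**Boosting for Neural Networks:** The two strategies, the weak learning condition, the singular value constraint, sample splitting and the form of the bound are due to Suggala et al. (2020). Zozoulenko et al. (2025) apply this framework to RFRBoost. More recently, Chowdhary et al. (2026) proved convergence to stationary points for additive ensembles of networks, which is a different question.

**Uniform Convergence:** Combining a net with the inequality of Hoeffding (1963) is classical. What we add is the choice of a mesh that depends on the depth alone, and a treatment of the slack terms inside the telescoping sum.

## 2. Gradient Representation Boosting

Let $(X,Y)\sim\mu$. We write $|\cdot|$ for the Euclidean norm, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of vector-valued $L_2(\mu)$. The loss $l(z,y)$ is $L$-Lipschitz in $z\in\mathbb R^d$, has an $M$-Lipschitz gradient in $z$, and satisfies $\mathbb E|l(0,Y)|<\infty$. For $W\in\mathbb R^{D\times d}$ and $\Phi\in L_2^D(\mu)$, the risk and its functional gradient are
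$$\mathcal R(W,\Phi)=\mathbb E\,l(W^\top\Phi(X),Y),\qquad \nabla_2\mathcal R(W,\Phi)(x)=\mathbb E\big[W\nabla_1l(W^\top\Phi(x),Y)\,\big|\,X=x\big].$$

### 2.1. Hypothesis Classes

Fix $0<\lambda_0<\lambda_1$. The linear predictors and the weak feature transformations are
$$\mathcal W=\{W\in\mathbb R^{D\times d}:\ \lambda_0<|Wv|<\lambda_1\text{ for all unit }v\in\mathbb R^d\},$$
$$\mathcal G_t=\{A\tanh(B\Phi_{t-1}):\ A\in\mathbb R^{D\times p},\ B\in\mathbb R^{p\times D},\ \|A\|_{\rm op},\|B\|_{\rm op}<\lambda_1\}.$$
Note that $0\in\mathcal G_t$, and that $|g(x)|\le\Gamma:=\lambda_1\sqrt p$ for all $g\in\mathcal G_t$.

### 2.2. Layer-wise Training

Split $n\ge T$ independent observations into $T$ disjoint batches of size $\widetilde n=\lfloor n/T\rfloor$. Let $\widehat{\mathcal R}_t$ and $\langle\cdot,\cdot\rangle_t$ be the empirical risk and inner product of batch $t$. The map $\Phi_0$ is fixed, and $W_0\in\mathcal W$ is either fixed or fitted on the first batch. Round $t$ sets $\Phi_t=\Phi_{t-1}+\eta_tg_t$, using one of two rules.

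**1.) Exact-Greedy:** The pair $(W_t,g_t)$ minimizes $\widehat{\mathcal R}_t(W,\Phi_{t-1}+\eta_tg)$ over $\mathcal W\times\mathcal G_t$. One may also minimize first over $g$ with $W=W_{t-1}$, and then over $W$.

**2.) Gradient-Greedy:** The block $g_t$ minimizes $\langle g,\nabla_2\widehat{\mathcal R}_t(W_{t-1},\Phi_{t-1})\rangle_t$ over $\mathcal G_t$. Then $W_t$ minimizes $\widehat{\mathcal R}_t(W,\Phi_t)$ over $\mathcal W$.

Since the constraints are strict, minimizers need not exist. We accept any measurable choice whose value is within $\eta_t^2$ of the infimum. Display (3) of Zozoulenko et al. (2025) omits $\eta_t$ from the exact-greedy objective; Example B.3 shows that it belongs there. As in the original proof, the step sizes are prescribed, so the line search and ridge penalties of the practical implementation are not analyzed.

## 3. Theoretical Guarantees

### 3.1. The Risk Bound

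Write
$$\nabla_t=\nabla_2\mathcal R(W_{t-1},\Phi_{t-1}),\qquad b_t=\sup_{g\in\mathcal G_t}\|g\|\le\Gamma .$$

**Definition 3.1** (Suggala et al., 2020)**.** For $\beta\in(0,1]$ and $\epsilon\ge0$, the class $\mathcal G_t$ has the **$(\beta,\epsilon)$-weak learning property** if some $g\in\mathcal G_t$ satisfies
$$\langle g,-\nabla_t\rangle\ge\beta b_t\big(\|\nabla_t\|-\epsilon\big).$$

The normalization is that of Zozoulenko et al. (2025, Definition 3.3), with the denominator $\beta b_t$ cleared.

**Theorem 3.2.** *Let $l$ be convex, $L$-Lipschitz and $M$-smooth in its first argument, and let $\Phi_0$ be bounded. Suppose each $\mathcal G_t$ has the $(\beta,\epsilon_t)$-weak learning property, and take $\eta_t=ct^{-s}$ with $c>0$ and $\frac{\beta+1}{\beta+2}<s<1$. Fix any matrix $W^*$, any $\Phi^*\in L_2^D(\mu)$ and any $\delta\in(0,1)$. Under either rule, with probability at least $1-\delta$,*
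$$\mathcal R(W_T,\Phi_T)\le\mathcal R(W^*,\Phi^*)+2\sum_{t=1}^T\eta_t\epsilon_t+C\left(\Big(1+\sum_{t=1}^T\eta_tb_t\Big)^{-\beta}+\frac{T^{2-s}\big(1+\sqrt{\log(T/\delta)}\big)}{\sqrt{\widetilde n}}\right).\tag{1}$$
*In particular, if $b_t\ge b>0$ for all $t$, then for every $a\in(0,\beta(1-s)]$,*
$$\mathcal R(W_T,\Phi_T)\le\mathcal R(W^*,\Phi^*)+2\sum_{t=1}^T\eta_t\epsilon_t+C'\left(\frac1{T^a}+\frac{T^{2-s}\big(1+\sqrt{\log(T/\delta)}\big)}{\sqrt{\widetilde n}}\right).\tag{2}$$
*Here $C'=C\max\{1,(cb)^{-\beta}\}$, and $C$ is independent of $T$, $n$, $\delta$ and the $\epsilon_t$.*

*Proof.* See Appendix A. ∎

### 3.2. Comparison with the Original Statement

For $a<\beta(1-s)$, inequality (2) is the conclusion of Theorem 3.4 of Zozoulenko et al. (2025). Three of our hypotheses are not printed in that theorem.

**Bounded Initial Representation:** The original proof needs this too. Its Lemma D.4 uses a uniform bound on $\Phi_{t-1}$ of order $t^{1-s}$.

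**Convex Loss:** Without convexity, (2) is false (Example B.1).

**Non-vanishing Weak Learners:** The original definition divides by $b_t$, so it presupposes $b_t>0$. Positivity alone is not enough, because the constant in (2) can blow up as the $b_t$ approach zero (Example B.2). Inequality (1) needs no assumption on $b_t$, and Remark C.1 gives two situations in which a lower bound is automatic.

## 4. Conclusion

The RFRBoost risk bound follows from a descent inequality for one round and a weighted telescoping sum. The architecture enters only through a few facts: the blocks are bounded, they include zero, and they depend in a Lipschitz way on finitely many bounded parameters. The proof therefore also applies to blocks whose inner weights are sampled rather than trained (Remark C.2). We have not tried to optimize the dependence of the constant on the dimensions.

## A. Proof of the Excess Risk Bound

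### A.1. Preliminaries

Put $F^*=W^{*\top}\Phi^*$ and
$$\zeta=\frac{T^{1-s}\big(1+\sqrt{\log(T/\delta)}\big)}{\sqrt{\widetilde n}}.$$
The letter $C$ denotes constants that depend only on $L,M,\lambda_0,\lambda_1,D,d,p,c,s,\beta$, $\sup|\Phi_0|$ and $\|F^*\|$. Subtracting $l(0,y)$ from the loss changes neither the algorithm nor any difference of risks, so we assume $l(0,y)=0$.

We use Hoeffding's inequality in the following form. The mean of $m$ independent copies of a variable in $[-H,H]$ is within $H\sqrt{2\log(2/\delta')/m}$ of its expectation, with probability at least $1-\delta'$.

### A.2. One Boosting Round

**Lemma A.1.** *With probability at least $1-\delta$, for all $t\le T$ and all $g\in\mathcal G_t$,*
$$\mathcal R(W_t,\Phi_t)\le\mathcal R(W_{t-1},\Phi_{t-1})+\eta_t\langle g,\nabla_t\rangle+\xi_t,\qquad\text{where }\xi_t=C(\eta_t^2+\zeta).$$

*Proof.* By smoothness, every $g\in\mathcal G_t$ satisfies
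$$\big|\mathcal R(W_{t-1},\Phi_{t-1}+\eta_tg)-\mathcal R(W_{t-1},\Phi_{t-1})-\eta_t\langle g,\nabla_t\rangle\big|\le\tfrac12M\lambda_1^2\Gamma^2\eta_t^2,\tag{3}$$
and the same holds for $\widehat{\mathcal R}_t$ with its own linearization. Both rules therefore give
$$\widehat{\mathcal R}_t(W_t,\Phi_t)\le\widehat{\mathcal R}_t(W_{t-1},\Phi_{t-1}+\eta_tg)+C\eta_t^2\qquad\text{for all }g\in\mathcal G_t.\tag{4}$$
For the exact-greedy rule this is immediate. For the gradient-greedy rule, $g_t$ minimizes the linearization, and refitting $W$ raises the empirical risk by at most $\eta_t^2$.

It remains to remove the hats from (4). Condition on the rounds before $t$. This fixes $\Phi_{t-1}$, which is independent of batch $t$ and satisfies $|\Phi_{t-1}|\le\sup|\Phi_0|+\Gamma\sum_{r<t}\eta_r\le CT^{1-s}$. Hence
$$l\Big(W^\top\big[\Phi_{t-1}(x)+\eta_tA\tanh(B\Phi_{t-1}(x))\big],\,y\Big)$$
is bounded by $CT^{1-s}$ and is $CT^{1-s}$-Lipschitz in $(W,A,B)$, uniformly in $(x,y)$.

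These parameters range over a bounded subset of $\mathbb R^k$, where $k=D(d+2p)$. That set has a $T^{-2}$-net of $N\le(CT^2)^k$ points. Apply Hoeffding's inequality at each of them with $\delta'=\delta/(NT)$. With probability at least $1-\delta/T$, the empirical and true risks differ by at most $C\zeta$ on the whole net. Leaving the net costs at most $CT^{-1-s}\le C\eta_t^2$. Thus
$$\big|(\widehat{\mathcal R}_t-\mathcal R)(W,\Phi_{t-1}+\eta_tg)\big|\le C(\eta_t^2+\zeta)\qquad\text{for all }W\in\mathcal W,\ g\in\mathcal G_t .$$
Apply this to both sides of (4), then use (3) and take a union bound over $t$. ∎

### A.3. Summing the Rounds

*Proof of Theorem 3.2.* Work on the event of Lemma A.1. Let $\Delta_t=\mathcal R(W_t,\Phi_t)-\mathcal R(W^*,\Phi^*)$ and
$$S_t=1+\|\Phi_0\|+\frac{\|F^*\|}{\lambda_0}+\sum_{r=1}^t\eta_rb_r,\qquad q_t=\frac{\eta_tb_t}{S_{t-1}},$$
so that $S_t=(1+q_t)S_{t-1}$.

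**Step 1: Descent.** With $W=W_{t-1}$, the representation $\Psi=W(W^\top W)^{-1}F^*$ satisfies $W^\top\Psi=F^*$ and $\|\Psi\|\le\|F^*\|/\lambda_0$. Convexity of $\mathcal R(W,\cdot)$ gives
$$\Delta_{t-1}\le\langle\nabla_t,\Phi_{t-1}-\Psi\rangle\le S_{t-1}\|\nabla_t\|.$$
In Lemma A.1, take the better of $g=0$ and the weak learner of Definition 3.1. Writing $z_+=\max(z,0)$, we obtain
$$\Delta_t\le\Delta_{t-1}-\beta q_t\big(\Delta_{t-1}-\epsilon_tS_{t-1}\big)_++\xi_t.\tag{5}$$

**Step 2: Telescoping.** Put $\mathcal E=2\sum_{t=1}^T\eta_t\epsilon_t$ and $u_t=(\Delta_t-\mathcal E)_+$. Call round $t$ *good* if $\epsilon_tS_{t-1}\le\mathcal E$, and *bad* otherwise.

In a good round, the positive part in (5) is at least $u_{t-1}$. Since $1-\beta q\le(1+q)^{-\beta}$ for $q\ge0$, we get $u_t\le(1+q_t)^{-\beta}u_{t-1}+\xi_t$, that is,
$$S_t^\beta u_t\le S_{t-1}^\beta u_{t-1}+S_t^\beta\xi_t .$$
In a bad round, (5) still gives $u_t\le u_{t-1}+\xi_t$, so
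$$S_t^\beta u_t\le e^{q_t}S_{t-1}^\beta u_{t-1}+S_t^\beta\xi_t .$$
A bad round has $\epsilon_t>0$, hence $\mathcal E>0$, and $q_t\le\Gamma\eta_t\epsilon_t/\mathcal E$. The $q_t$ of all bad rounds therefore sum to at most $\Gamma/2$. Iterating gives
$$S_T^\beta u_T\le e^{\Gamma/2}\Big(S_0^\beta u_0+\sum_{t=1}^TS_t^\beta\xi_t\Big).\tag{6}$$

**Step 3: The Rate.** We have $u_0\le L\|W_0^\top\Phi_0-F^*\|\le C$. Since $S_t\le Ct^{1-s}$ for $t\ge1$, and $S_t\le S_T$,
$$\sum_{t=1}^TS_t^\beta\xi_t\le C\sum_{t=1}^\infty t^{\beta(1-s)-2s}+CS_T^\beta\,T\zeta .$$
The series converges precisely when $s>\frac{\beta+1}{\beta+2}$. So (6) gives $u_T\le C(S_T^{-\beta}+T\zeta)$, which implies (1). If $b_t\ge b$ for all $t$, then $\sum_t\eta_tb_t\ge T\eta_Tb=cbT^{1-s}$, and (2) follows. ∎

*Remark A.2.* The coefficient $2$ in (1) and (2) may be replaced by any $\kappa>0$. The factor in (6) then becomes $e^{\Gamma/\kappa}$, so the choice $\kappa=\Gamma$ removes its dependence on the width.

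## B. Counterexamples

This appendix and the next are not used in the proof.

Take $D=d=p=1$, $\lambda_0=\frac12$, $\lambda_1=1$, $s=\frac34$, $c=1/\tanh1$ and $\Phi_0\equiv1$, with a loss that does not depend on $y$. Then each $\Phi_t$ is a number and $\widehat{\mathcal R}_t=\mathcal R$. As long as $\Phi_{t-1}\ne0$, the class $\mathcal G_t$ is the interval $(-b_t,b_t)$ with $b_t=\tanh|\Phi_{t-1}|$, and it has the $(\frac12,0)$-weak learning property.

Letting first $n\to\infty$ and then $T\to\infty$, inequality (2) would force the risk to approach $\min l$. In each example below it does not.

**Example B.1 (Non-convex loss).** Let $l\ge0$ be Lipschitz and smooth, with $l=1$ on $[-1,1]$ and $l(2)=0$. The choices $g_t=0$ and $W_t=W_0$ solve every gradient-greedy step exactly. Here $b_t=\tanh1$ for all $t$, and the excess risk stays equal to $1$.

**Example B.2 (Vanishing weak learners).** Let $l(z)=\sqrt{1+(z-\frac14)^2}$, which is convex, $1$-Lipschitz and $1$-smooth. Run the gradient-greedy rule with solver accuracy $\min(\eta_t^2,1/n)$.

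For every $W_0\in\mathcal W$, the first gradient is $W_0l'(W_0)\ge\frac12l'(\frac12)>0$. Hence $g_1\to-\tanh1$ as $n\to\infty$, and $\Phi_1=1+cg_1$ is positive and tends to zero. For $t\ge2$ we have $\eta_t<1$ and $|g_t|<\Phi_{t-1}$, so $0<\Phi_t<2\Phi_{t-1}$.

Thus every $b_t$ is positive, and weak learning holds in every round. Yet for each fixed $T$, the risk tends to $l(0)>\min l$ as $n\to\infty$. With closed constraints and exact minimization, the same example reaches $\Phi_1=0$ and stays there.

**Example B.3 (Omitting the step size).** Let $l(z)=\sqrt{1+(z-\frac34)^2}$. Suppose that $(W_t,g_t)$ minimizes $\mathcal R(W,\Phi_{t-1}+g)$, while the update remains $\Phi_{t-1}+\eta_tg_t$. At $\Phi_{t-1}=1$, both $(\frac34,0)$ and $(\frac35,\frac14)$ are exact minimizers. Choose the first for $t<T$ and the second for $t=T$. The final prediction then tends to $\frac35$ rather than $\frac34$.

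## C. Variants

*Remark C.1 (Lower bounds on $b_t$).* Taking $A$ and $B$ with one nonzero entry each shows that $b_t\ge\lambda_1\|\tanh(\lambda_1[\Phi_{t-1}]_j)\|$ for every coordinate $j$. So $b_t$ can tend to zero only if $\Phi_{t-1}$ tends to zero in probability. For a nonnegative loss,
$$\mathbb E\,l(0,Y)-\mathcal R(W_{t-1},\Phi_{t-1})\le\mathbb E\min\{l(0,Y),\,L\lambda_1|\Phi_{t-1}(X)|\},$$
and the right side then tends to zero by dominated convergence. Hence for each $\gamma>0$ there is $b(\gamma)>0$ such that $b_t\ge b(\gamma)$ whenever the current network beats the zero predictor by $\gamma$.

Alternatively, let the blocks also read a bounded input, as in $A\tanh(\mathrm{concat}(B\Phi_{t-1}(x),B'x))$ with $\|B'\|_{\rm op}<\lambda_1$. This is the form of block used in the experiments of Zozoulenko et al. (2025). Appendix A applies with $B'$ added to the net. Moreover $b_t\ge\lambda_1\max_j\|\tanh(\lambda_1X_j)\|$ for all $t$, which is positive unless $X=0$ almost surely.

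*Remark C.2 (Sampled features).* The proof is unchanged if $\mathcal G_t$ is replaced by a subset containing $0$, even one chosen at random using the first $t$ batches, since the net covers the full class. In particular, $B$ may be sampled and only $A$ trained. The number $b_t$ and Definition 3.1 then refer to the subset.

*Remark C.3 (Empirical weak learning).* The general theorem quoted by Zozoulenko et al. (2025, Theorem D.2) assumes weak learning for the empirical measure of batch $t$ rather than for $\mu$. Theorem 3.2 holds under that reading as well.

Put $\rho=\eta_t^2+\zeta$. The functions $g\in\mathcal G_t$, $W\nabla_1l(W^\top\Phi_{t-1}(x),y)$ and $\nabla_2\mathcal R(W,\Phi_{t-1})$ are bounded by $C$ and are $CT^{1-s}$-Lipschitz in their parameters. After halving $\delta$, the net argument of Lemma A.1 also puts all their pairwise empirical inner products within $C\rho$ of the true ones.

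Write $\widehat b_t$ and $\widehat\nabla_t$ for the empirical counterparts of $b_t$ and $\nabla_t$. Then $\widehat b_t\ge b_t-C\sqrt\rho$. Also $\|\nabla_t\|_t^2\le\langle\nabla_t,\widehat\nabla_t\rangle_t+C\rho$, which gives $\|\widehat\nabla_t\|_t\ge\|\nabla_t\|-C\sqrt\rho$. The better of $0$ and the empirical weak learner therefore satisfies
$$\langle g,-\nabla_t\rangle\ge\beta b_t\big(\|\nabla_t\|-\epsilon_t\big)_+-C(\rho+\sqrt\rho).$$
Since $\eta_t(\rho+\sqrt\rho)\le(c+1)\rho$, the extra term is absorbed into $\xi_t$. Inequality (5) follows as before, and the rest of the proof is unchanged.
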